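# Which Causal Estimands Admit a Tailored Scoring Rule? Rigidity and Classification with Multiple Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

A propensity model can be trained with a proper scoring rule whose curvature matches that of the squared error of the resulting weights. With two treatments, such a rule exists for every smooth estimand. We prove that with three or more it exists for exactly two families: estimands whose tilting function is linear, such as the ATE and the ATT, and the overlap-weighted effect. In both cases the match is global. We then allow a constant factor under misspecification. Among all symmetric concave tilting functions, we determine which admit such a factor through a loss, and which through an arbitrary algorithm. Whenever some loss works, one of two explicit losses does. Matching weights admit a constant factor, while entropy weights admit none under any algorithm.

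## 1 Introduction

Weighting estimators of causal effects are computed in two stages. A classifier estimates the treatment probabilities, and a formula that depends on the target population turns them into weights. The classifier is usually trained without regard to that formula.

Plaud et al. (2026) connect the two stages for the Average Treatment Effect (ATE) of a binary treatment. They bound the downstream error by an expected divergence and build the strictly proper scoring rule with the same local curvature. They propose other estimands as future work.

With two treatments the construction cannot fail, since a positive function on an interval can be integrated twice. With more treatments the curvature is a field of matrices, which need not be a Hessian. A local match also gives no guarantee for a model that is far from the truth. We therefore ask:

> *For which causal estimands can the training objective be tailored at all?*

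We study balancing weights, for which a tilting function $h$ of the propensity vector specifies the estimand. We obtain three results.

- **Rigidity.** With at least three treatments, curvature matching is possible if and only if $h$ is linear or proportional to the harmonic mean (Theorem 3.3).
- **Classification.** For symmetric concave $h$, we give necessary and sufficient conditions for a loss, and for an arbitrary algorithm, to come within a constant factor of the best candidate model. We also give the loss (Theorem 3.5).
- **Consequences for standard weights.** We settle matching, entropy, Gini, product and power-mean weights, with lower bounds that persist under strict overlap (Section 4).

**Notation.** There are $k\ge2$ treatments, $\Delta\subset\mathbb R^k$ is the open simplex, $\mathbf 1_a$ is the $a$-th basis vector, and $|x|=\sum_a x_a$. We write
$$m(p)=\Big(\sum_a 1/p_a\Big)^{-1},\qquad \pi_a(p)=m(p)/p_a .$$
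Thus $\min_a p_a/k\le m(p)\le\min_a p_a$, and $m$ ranges over $(0,k^{-2}]$ on $\Delta$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$ and $h$.

## 2 Related Work and Background

### 2.1 Strictly Proper Scoring Rules

A loss $\ell:\{1,\dots,k\}\times\Delta\to\mathbb R$ has regret
$$d_\ell(p,q)=\sum_a p_a\big(\ell(a,q)-\ell(a,p)\big).$$
It is strictly proper if the regret is positive for $q\ne p$. The regret is then a Bregman divergence of the convex potential $H(p)=-\sum_a p_a\ell(a,p)$ (Gneiting and Raftery, 2007). Its curvature is $\nabla^2H$ when $H\in C^2$.

It is classical that a matrix field must satisfy integrability conditions to be a Hessian. Gzyl (2020) uses this for Bregman divergences, and Bloedel and Zhong (2025) for information costs. We solve these conditions for the fields that arise from causal weights. Banerjee et al. (2005) show that, under smoothness assumptions, only Bregman divergences are always minimized by the mean. This idea underlies part (c) of Theorem 3.3.

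### 2.2 Covariate Balancing and Direct Weight Estimation

Besides Plaud et al., the closest work is Zhao (2019), who pairs a family of binary estimands with scoring rules that balance covariates. Xu and Tan (2022) give calibration losses for multi-valued treatments.

Least-squares importance fitting (Kanamori et al., 2009) and Riesz regression (Chernozhukov et al., 2021) minimize the squared error of the weights directly. They supply the loss for linear $h$ below. Yu et al. (2021), Zellinger (2024) and Hines and Miles (2025) obtain losses for other error measures that are given as Bregman divergences.

These works are constructive. To our knowledge, none determines which estimands admit a loss for their weight error, exactly or up to a constant.

### 2.3 Background on Weighted Treatment Effects

We observe covariates $X$, a treatment $T$ and an outcome $Y=Y(T)$. We assume unconfoundedness, and that the propensity vector $e(X)$, with $e_a(X)=\mathbb P(T=a\mid X)$, lies in $\Delta$.

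A *tilting function* is a locally Lipschitz map $h:\Delta\to(0,\infty)$. We extend it to the positive orthant by $h(x)=|x|\,h(x/|x|)$, so affine functions on $\Delta$ become linear. Its balancing weights, their sum and their second moment are
$$\omega_a(p)=\frac{h(p)}{p_a},\qquad S=\sum_a\omega_a=\frac hm,\qquad V=\sum_a p_a\omega_a^2=\frac{h^2}m .$$
The choice $h=1$ gives the ATE and $h=p_a$ gives the effect on the treated (ATT). The choice $h=m$ gives the generalized overlap weights, which Li and Li (2019) derived by minimizing asymptotic variance.

After the contrast coefficients are absorbed into $Y$, the unnormalized estimand is $\theta=\mathbb E[\omega_T(e(X))Y]$. Given a fixed out-of-sample $\hat e$, it is estimated by $\hat\theta=N^{-1}\sum_i\omega_{T_i}(\hat e(X_i))Y_i$. The mean squared error of the weights is
$$\mathcal R(\hat e)=\mathbb E\,d_h(e(X),\hat e(X)),\qquad d_h(p,q)=\sum_a p_a\big(\omega_a(q)-\omega_a(p)\big)^2. \tag{1}$$
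On $\Delta$, $d_h(p,q)=0$ only if $p=q$.

By Cauchy–Schwarz, $\mathcal R(\hat e)$ equals the largest squared bias of $\hat\theta$ over outcomes with $\mathbb EY^2\le1$. If $\mathbb E[Y(a)^2\mid X]\le M^2$, comparison with the oracle estimator gives
$$\mathbb E(\hat\theta-\theta)^2\le 2M^2\,\mathbb EV(e(X))/N+2M^2\,\mathcal R(\hat e).$$

For the binary ATE, $d_h$ is the divergence $d_{\rm var}$ of Plaud et al. Their $d_{\rm bias}$ is the same sum with $p_a^2$ in place of $p_a$. Hence $d_h\le d_{\rm bias}+d_{\rm var}\le2d_h$, and all our statements up to constants also hold for their combined divergence.

## 3 Tailoring Losses to Estimands

We first define what it means to tailor up to a factor (Section 3.1), and then determine when this is possible (Section 3.2).

### 3.1 General Framework: Approximation Factors

As in agnostic density estimation (Bousquet et al., 2019), we compare with the best member of a class that may be misspecified. Let $X$ be uniform on $[0,1]$. A *model* is a measurable map $[0,1]\to\Delta$ with finitely many values. The truth $e$ is an arbitrary model.

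**Definition 3.1 (Approximation factors).** Let $\kappa\ge1$.

- A loss has factor $\kappa$ if, for all models $e,q,r$, the inequality $\mathbb E\ell(T,q(X))\le\mathbb E\ell(T,r(X))$ implies $\mathcal R(q)\le\kappa\mathcal R(r)$.
- An algorithm receives a finite list $\mathcal Q$ of models and $n$ i.i.d. copies of $(X,T)$. It returns any measurable $\hat e_n:[0,1]\to\Delta$, possibly at random. It has factor $\kappa$ if
$$\sup_e\ \mathbb P\Big(\mathcal R(\hat e_n)>\kappa\min_{q\in\mathcal Q}\mathcal R(q)+\delta\Big)\to0$$
for every $\mathcal Q$, every $\delta>0$ and every compact $\mathcal K\subset\Delta$. The supremum is over models with values in $\mathcal K$.

We write $\kappa_{\rm loss}(h)$ and $\kappa_{\rm alg}(h)$ for the infima of the achievable factors.

**Proposition 3.2 (Pointwise criteria).** Let $P$ range over finitely supported random points of $\Delta$, and $q$ over $\Delta$.

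1. A loss has factor $\kappa$ if and only if a positive multiple of it satisfies $d_h\le d_\ell\le\kappa d_h$.
2. An algorithm with factor $\kappa$ exists if and only if $\mathbb Ed_h(P,\mathbb EP)\le\kappa\,\mathbb Ed_h(P,q)$ for all $P,q$.
3. We have $\kappa_{\rm alg}\le\kappa_{\rm loss}$. Moreover, $\kappa_{\rm alg}<\infty$ if and only if there is a constant $K$ with
$$d_h(\mathbb EP,q)\le K\,\mathbb Ed_h(P,q)\quad\text{for all }P,q. \tag{2}$$
In that case one may take $K=4\kappa_{\rm alg}$.

**Proof Sketch.** Part 1 compares two models that err on disjoint sets. Part 2 uses the standard fact that fine-scale variation of $e$ cannot be seen in a finite sample. This variation is the source of the grouping loss (Perez-Lebel et al., 2023). Part 3 is a triangle inequality. See Appendix A.1.

The criterion in part 1 is pointwise. A loss that satisfies it therefore has the same guarantee for any covariate law and any model class on which it is integrable.

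### 3.2 Application to Balancing Weights

#### 3.2.1 Decomposing the Task Divergence

Expanding the square in (1) gives
$$d_h(p,q)=\sum_a p_a\omega_a(q)^2-2h(p)S(q)+V(p). \tag{3}$$
For $h=m$ this reads $d_m(p,q)=\sum_a p_a\pi_a(q)^2-m(p)$. Since $\partial_am=\pi_a^2$, this is the Bregman divergence of $-m$. In particular, $m$ is strictly concave on $\Delta$. Substituting $\omega=S\pi$ in (3) gives
$$d_h(p,q)=S(q)^2\,d_m(p,q)+m(p)\big(S(p)-S(q)\big)^2. \tag{4}$$

#### 3.2.2 Matching the Curvature

An expected loss is linear in $p$. The only obstacle in (3) is thus the term $h(p)S(q)$, which is harmless if $h$ is linear or $S$ is constant. With three or more treatments, nothing else works even locally.

**Theorem 3.3 (Rigidity).** For $k\ge2$ and any tilting function $h$, the following are equivalent.

- **(a)** Either $h(p)=\sum_a c_ap_a$ is linear, or $h$ is a multiple of $m$.
- **(b)** $d_h$ is the regret of a strictly proper scoring rule.
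- **(c)** $\kappa_{\rm alg}(h)=1$.

If $k\ge3$ and $h\in C^2$, they are also equivalent to:

- **(d)** There is $H\in C^2(\Delta)$ with $\nabla^2H(p)=\nabla_q^2d_h(p,q)|_{q=p}$ for all $p\in\Delta$.

The scoring rules in the two cases of (a) are
$$\ell_{\rm lin}(a,q)=\omega_a(q)^2-2c_aS(q),\qquad \ell_{\rm ov}(a,q)=\pi_a(q)^2,$$
the second up to a positive multiple.

**Proof Sketch.** By (3), the curvature is $\nabla^2V-2S\nabla^2h$. Integrability forces $\nabla h$ to be locally constant on the regular level sets of $S$. Where $\nabla^2h\ne0$, those level sets are flat, and for $k\ge3$ they contain segments. On such a segment $m=h/S$ would be affine, contradicting strict concavity. See Appendix A.2.

The implication from (d) to (a) holds on any connected open subset of $\Delta$, so strict overlap does not remove the obstruction.

The loss $\ell_{\rm lin}$ is the Riesz loss. The loss $\ell_{\rm ov}$ is the Brier score when $k=2$, and in general is a concave-norm loss of Williamson and Cranko (2023). The theorem identifies its regret with the error of the overlap weights. It also characterizes these weights: theirs is the only nonlinear tilting function that can be tailored exactly.

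#### 3.2.3 Matching up to a Constant

Now let $h$ be concave and *symmetric*, that is, invariant under permutations of the treatments. Its homogeneous extension is concave and nondecreasing. Every supergradient $g$ of that extension at $p$ satisfies $g\ge0$ and $\langle g,p\rangle=h(p)$. In particular $g_a\le\omega_a(p)$.

**Definition 3.4 (Boundary conditions).** In each condition, $C$ is some finite constant. The first two must hold for all $p$, all $a$ and all supergradients $g$ at $p$.

- **(O)** *Overlap type:* $g_a\le C\,\omega_a(p)\sqrt{\pi_a(p)}$.
- **(F)** *Flatness:* $g_a-\min_bg_b\le C\,\omega_a(p)\sqrt{\pi_a(p)}$.
- **(G$_\gamma$)** *Growth:* $V(p)m(p)^\gamma\le C\,V(q)m(q)^\gamma$ for all $p,q\in\Delta$ with $m(q)\le m(p)$.

Condition (O) says that $h$ barely depends on treatments much more likely than the rarest one. Condition (F) lets $h$ depend on them through their total probability. Condition (G$_\gamma$) requires the second moment of the weights to grow at least like $m^{-\gamma}$, uniformly over scales.

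**Theorem 3.5 (Classification).** Let $k\ge2$ and let $h$ be symmetric and concave.

1. $\kappa_{\rm loss}(h)<\infty$ if and only if either (O) holds, or (F) and (G$_\gamma$) hold for some $\gamma>0$.
2. $\kappa_{\rm alg}(h)<\infty$ if and only if either (O) holds, or (F) and (G$_0$) hold.
3. Under (O), $\ell_{\rm ov}$ has a finite factor. Under (F) and (G$_\gamma$) with $\gamma>0$, so does
$$\ell_h(a,q)=\int_{m(q)}^1\Big(\frac{\pi_a(q)^2}{u}-1\Big)\phi(1/u)^2\,du,\qquad \phi(x)=h(x,1,\dots,1). \tag{5}$$

**Proof Sketch.** Applying (2) to two points that differ by a swap of coordinates gives (F). Applying it along a ray toward a vertex gives either (O) or (G$_0$). For a loss, regrets at different scales add up, which improves (G$_0$) to a positive exponent. Conversely, the conditions reduce (4) to a one-dimensional comparison in the variable $m$. See Appendices A.3, A.4 and B.

**Corollary 3.6 (A gap between estimands).** If $h$ is symmetric and concave and $\kappa_{\rm alg}(h)<\infty$, then either $h\asymp m$ or $h\gtrsim\sqrt m$ on $\Delta$. If, in addition, the weights are bounded, then $\ell_{\rm ov}$ has a finite factor.

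**Proof.** Condition (O) gives $S\asymp1$ (Appendix B.1). Condition (G$_0$) gives $V\gtrsim1$, that is, $S\gtrsim m^{-1/2}$, which is unbounded. ∎

The log-loss has an infinite factor for every symmetric concave $h$. Indeed, fix $p$ and let $q$ approach the boundary. Its regret is of order $\log(1/m(q))$. In the two cases of the corollary, $d_h(p,q)$ is bounded or at least of order $1/m(q)$.

#### 3.2.4 The Canonical Link

Let $W(t)=\int_t^1\phi(1/u)^2\,du/u$. The potential of (5) has gradient $-W(m(q))\pi_a(q)^2$, up to a constant common to all $a$. Its canonical probability mapping therefore sends logits $z$ to
$$q_a\propto(\lambda-z_a)^{-1/2},\qquad\text{where }\lambda\text{ solves }\ \sum_a\sqrt{\lambda-z_a}=\sqrt{W(m(q))}.$$
This is one scalar equation for any number of treatments.

## 4 Examples

We apply the theorems to common tilting functions, including matching weights (Yoshida et al., 2017) and entropy weights (Zhou et al., 2020). In the table, "exact" means $\kappa_{\rm loss}=1$, "loss" means $1<\kappa_{\rm loss}<\infty$, "algorithm only" means $\kappa_{\rm alg}<\infty=\kappa_{\rm loss}$, and "none" means $\kappa_{\rm alg}=\infty$. Appendix C verifies the entries.

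| Weights | $h(p)$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| ATE, ATT | $1$, $p_a$ | exact | exact |
| Overlap | $m$ | exact | exact |
| Matching | $\min_ap_a$ | loss | loss |
| Entropy | $-\sum_ap_a\log p_a$ | none | none |
| Gini, product | $1-\sum_ap_a^2$, $\prod_ap_a$ | exact | none |
| Power mean, $r\ge\frac12$, $r\ne1$ | $(\sum_ap_a^{-r})^{-1/r}$ | loss | loss |
| Power mean, $0<r<\frac12$ | $(\sum_ap_a^{-r})^{-1/r}$ | none | none |
| Tempered overlap, $0<\alpha<\frac12$ | $m^\alpha$ | loss | loss |
| Tempered overlap, $\alpha=\frac12$ | $\sqrt m$ | algorithm only | algorithm only |
| Tempered overlap, $\frac12<\alpha<1$ | $m^\alpha$ | none | none |

The family $m^\alpha$ joins two exact cases, yet it crosses an interval on which every algorithm fails. The case $\alpha=\frac12$ resembles Hellinger density estimation, where robust procedures are built from pairwise tests (Baraud et al., 2017).

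Under strict overlap, the failures become polynomial lower bounds.

**Proposition 4.1 (Strict overlap).** Let $k\ge3$. Restrict the truth and the candidates to $\{p:\min_ap_a\ge\varepsilon\}$, and let $\varepsilon\to0$.

- For entropy, Gini and product weights, $\kappa_{\rm alg}\gtrsim1/\varepsilon$.
- For power means with $0<r<\frac12$, we have $\kappa_{\rm alg}\asymp\kappa_{\rm loss}\asymp\varepsilon^{2r-1}$, and $\ell_{\rm ov}$ attains this order.

## 5 Conclusion

Whether a loss can be tailored depends on the estimand. With at least three treatments, local tailoring is equivalent to exact global tailoring, and it singles out the linear and overlap estimands. Up to a constant factor, two explicit scoring rules cover every symmetric concave estimand that any loss can cover.

## Limitations

**Error measure.** Our lower bounds concern $\mathcal R$, the worst-case squared bias of the unnormalized estimator. They do not bound the error for a particular outcome or after normalization. Theorem 3.3 concerns $d_h$; we do not classify exact curvature matching for $d_{\rm bias}+d_{\rm var}$.

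**Scope.** Theorem 3.5 assumes symmetry and concavity, and its constants depend on $k$ and $h$. We give no finite-sample rates or experiments.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.2

**Part 1.** Sufficiency follows by integrating $d_h\le d_\ell\le\kappa d_h$.

For necessity, constant models with $r=e$ show that $d_\ell>0$ off the diagonal. Given off-diagonal pairs $(p,q)$ and $(p',q')$, choose $\lambda\in(0,1)$ with $\lambda d_\ell(p,q)=(1-\lambda)d_\ell(p',q')$. Let the truth take the values $(p,p')$ on $[0,\lambda)$ and $[\lambda,1]$. The models with values $(q,p')$ and $(p,q')$ have equal expected loss, so
$$\lambda d_h(p,q)\le\kappa(1-\lambda)d_h(p',q').$$
Thus any two values of $d_h/d_\ell$ are within a factor $\kappa$. Rescale $\ell$ so that their supremum is 1.

**Part 2, sufficiency.** Partition $[0,1]$ into finitely many cells on which every candidate is constant. On each cell, output the treatment frequencies with add-one smoothing. On cells of positive mass, these converge in probability to the conditional mean of $e$, uniformly in $e$, by Chebyshev's inequality. The means lie in the compact convex hull of $\mathcal K$, near which $\omega$ is uniformly continuous. Now apply the assumed inequality on each cell and sum.

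**Part 2, necessity.** Let $\bar p=\mathbb EP$, and let $\mathcal Q$ consist of the constants $\bar p$ and $q$. Let $\mathcal K$ contain $\bar p$ and the support of $P$. Fix $\delta>0$, and fix $n$ such that the failure probability is at most $0.1$. Under $e\equiv\bar p$, with probability at least $0.9$,
$$\int_0^1d_h(\bar p,\hat e_n(x))\,dx\le\delta. \tag{6}$$

Now cut $[0,1]$ into $B$ equal intervals and draw the value of $e$ on each independently from $P$. When the $X_i$ fall in distinct intervals, the labels have the same law as under $e\equiv\bar p$. This happens with probability at least $1-n^2/B$.

For large $B$, three events therefore occur together with positive probability: inequality (6), the algorithm's guarantee, and the event that $\mathcal R(\bar p)$ and $\mathcal R(q)$ are within $\delta$ of $\mathbb Ed_h(P,\bar p)$ and $\mathbb Ed_h(P,q)$. Since $e_a\le\bar p_a/\min_b\bar p_b$, the triangle inequality gives
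$$\sqrt{\mathcal R(\bar p)}\le\sqrt{\kappa\mathcal R(q)+\delta}+\sqrt{\delta/\textstyle\min_b\bar p_b}.$$
Let $\delta\to0$.

**Part 3.** For a loss as in part 1, propriety gives
$$\mathbb Ed_h(P,\bar p)\le\mathbb Ed_\ell(P,\bar p)\le\mathbb Ed_\ell(P,q)\le\kappa\,\mathbb Ed_h(P,q).$$
Next, draw $T$ from $P$. The numbers $d_h(\bar p,q)$, $\mathbb Ed_h(P,\bar p)$ and $\mathbb Ed_h(P,q)$ are the squared $L^2$ distances among $\omega_T(\bar p)$, $\omega_T(q)$ and $\omega_T(P)$. Hence factor $\kappa$ gives (2) with $K=(1+\sqrt\kappa)^2\le4\kappa$. Conversely, (2) gives factor $(1+\sqrt K)^2$. ∎

### A.2 Proof of Theorem 3.3

**(a) ⇒ (b) ⇒ (c).** By (3), the expected value of each stated loss differs from $d_h(p,q)$ by a function of $p$ alone. This gives (b), and Proposition 3.2 gives (c).

**(c) ⇒ (a).** Suppose $S$ is not constant. Being locally Lipschitz, it has a nonzero derivative at some $\bar p\in\Delta$. For $P$ with mean $\bar p$, (3) gives
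$$\mathbb Ed_h(P,q)=d_h(\bar p,q)+2\big(h(\bar p)-\mathbb Eh(P)\big)S(q)+\mathbb EV(P)-V(\bar p).$$
By Proposition 3.2, this is minimized at $q=\bar p$. The first term has zero derivative there, so $\mathbb Eh(P)=h(\bar p)$.

Let $P'$ be any finitely supported random point, with mean $p'$. Write $\bar p=\lambda p'+(1-\lambda)r$ with $\lambda\in(0,1)$ and $r\in\Delta$. Apply the last identity to the mixture of $P'$ and $r$, and to the mixture of $p'$ and $r$. This gives $\mathbb Eh(P')=h(p')$, so $h$ is affine on $\Delta$.

**(a) ⇒ (d).** Use affine coordinates on $\Delta$. On the diagonal, the Hessians of $d_h$ in $p$ and in $q$ both equal $2\sum_ap_a\nabla\omega_a\nabla\omega_a^\top$. Differentiating (3) in $p$ shows that this matrix is
$$\nabla^2V-2S\,\nabla^2h.$$
Take $H=V$ if $h$ is linear, and $H=-V$ if $h$ is a multiple of $m$.

**(d) ⇒ (a).** With $U=(V-H)/2$ we have $S\nabla^2h=\nabla^2U$. Hence, for each $i$,
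$$\nabla(S\,\partial_ih-\partial_iU)=\partial_ih\,\nabla S.$$
The right side is a $C^1$ gradient field, so its Jacobian is symmetric:
$$\partial_{ij}h\;\partial_lS=\partial_{il}h\;\partial_jS .$$
On $\Omega=\{\nabla S\ne0\}$, every row of the symmetric matrix $\nabla^2h$ is therefore parallel to $\nabla S$. So $\nabla^2h=c\,\nabla S\nabla S^\top$ there, for a continuous function $c$.

Suppose $c(p)\ne0$ at some $p\in\Omega$. Near $p$, take $S$ as one coordinate of a chart. Then $\nabla h=\Gamma(S)$ for a $C^1$ curve $\Gamma$, and $\Gamma'(S)=c\nabla S$. Along the level set of $S$ through $p$, the normal is thus parallel to the fixed nonzero vector $\Gamma'(S(p))$. Near $p$, that level set is an open piece of a hyperplane of dimension $k-2\ge1$, so it contains a segment. On this segment $S$ and $\nabla h$ are constant, so $m=h/S$ is affine. This contradicts strict concavity. Therefore $\nabla^2h=0$ on the closure of $\Omega$ in $\Delta$.

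Off that closure, $S$ is locally constant and $\nabla^2h=S\nabla^2m$. So the relatively closed sets $\{\nabla^2h=0\}$ and $\{\nabla^2h=S\nabla^2m\}$ cover $\Delta$. They are disjoint: $S>0$, and $-\nabla^2m=2\sum_ap_a\nabla\pi_a\nabla\pi_a^\top$ is positive definite because $\pi$ is a smooth involution of $\Delta$.

By connectedness, one of the two sets is all of $\Delta$. In the first case $h$ is affine. In the second, $\Omega$ is empty and $S$ is constant. ∎

### A.3 Three Lemmas

On the positive orthant, $d_h$ is homogeneous of degree one in its first argument and of degree zero in its second. So (2) also holds for convex combinations in the orthant, and it gives
$$d_h(q+w,q)\le K\,d_h(w,q). \tag{7}$$

**Lemma A.1 (Transfer).** Let $h$ be symmetric and satisfy (2). Let $a,b,c$ be distinct, let $z_a\le z_b$, and put $p=z-\frac{z_a}2(\mathbf 1_a-\mathbf 1_b)$. Then
$$\big(h(z)/h(p)-1\big)^2\le2Kz_c/z_a .$$

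*Proof.* Let $p'$ be $p$ with coordinates $a$ and $b$ swapped. Then $z=(1-\lambda)p+\lambda p'$ with $\lambda=p_a/(p_b-p_a)\le\frac12$. Keeping only coordinate $c$ of $d_h(z,p)$, we get
$$\frac{(h(z)-h(p))^2}{z_c}\le K\lambda\,d_h(p',p)=Kh(p)^2\,\frac{p_b^2-p_a^2}{p_ap_b^2}\le\frac{2Kh(p)^2}{z_a}.\qquad∎$$

From here through Appendix B, $h$ is symmetric and concave. For $x\ge1$ put
$$\xi_x=(x,1,\dots,1),\qquad\phi(x)=h(\xi_x),\qquad v(x)=\phi(x)^2/x.$$
Monotonicity and homogeneity give $\phi(x)\le\phi(\lambda x)\le\lambda\phi(x)$ for $\lambda\ge1$. Thus $\phi$ and $v$ change by a bounded factor when their argument does. We use this without comment.

**Lemma A.2 (Segments).** Suppose $m\le4k$ on a segment $[x,y]$ in the orthant, and put $\rho=\sum_a|x_a^{-1/2}-y_a^{-1/2}|$.

- Under (O), $\log(h(y)/h(x))=O(\rho)$.
- Under (F), $\log(h(y)/h(x))=\bar\eta\log(|y|/|x|)+O(\rho)$ for some $\bar\eta\in[\eta_0,1]$.

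Here $\eta_0\ge0$ is the infimum of $\eta=|z|\min_bg_b/h(z)$ over all points $z$ and supergradients $g$ at $z$.

*Proof.* Along $z=x+u(y-x)$, the function $\log h$ is absolutely continuous. Its derivative is $\langle g,y-x\rangle/h(z)$ almost everywhere. Since $\omega_a\sqrt{\pi_a}=h\sqrt m\,z_a^{-3/2}$, condition (F) lets us write this derivative as
$$\eta\,\frac{|y|-|x|}{|z|}+O\Big(\sum_az_a^{-3/2}|y_a-x_a|\Big),\qquad\eta\in[\eta_0,1].$$
Under (O), the first term can be omitted. Integrate over $u\in[0,1]$. ∎

**Lemma A.3 (Profile).** Under (F), $S(p)\asymp\phi(1/m(p))$ on $\Delta$. Moreover, (G$_\gamma$) is then equivalent to
$$v(y)\lesssim(y/x)^\gamma\,v(x)\qquad(1\le y\le x). \tag{8}$$

*Proof.* Let $z=p/\min_ap_a$. By symmetry, assume $z_k=1$. Put $x=|z|-k+1$, so that $x\asymp1/m(p)$. On the segment from $z$ to $\xi_x$, the coordinate sum is constant and $m\le1$. Also $\rho\le k$. Lemma A.2 gives $S(p)\asymp h(z)\asymp\phi(x)$.

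Hence $V(p)\asymp v(1/m(p))$. The equivalence follows because $1/m$ ranges over $[k^2,\infty)$ and $v\asymp1$ on $[1,k^2]$. ∎

### A.4 Proof of Theorem 3.5: Necessity

Assume $\kappa_{\rm alg}<\infty$, so that (2) holds. If $z_a$ is a smallest coordinate of $z$, then $\pi_a(z)\ge1/k$, and every supergradient satisfies
$$g_a\le\omega_a\le\sqrt k\,\omega_a\sqrt{\pi_a}. \tag{9}$$

**Step 1: (F) holds.** We bound $g_a-g_b$ for $b\ne a$. If $z_a>z_b$, the supergradient inequality at the swapped point gives $g_a\le g_b$. If $z_a$ is smallest, use (9).

Otherwise $z_a\le z_b$, and a smallest coordinate $z_c$ has $c\notin\{a,b\}$. Take $p$ as in Lemma A.1. Symmetry and concavity give $h(p)\le h(z)$, so
$$\tfrac{z_a}2(g_a-g_b)\le h(z)-h(p)\le h(z)\sqrt{2Kz_c/z_a}.$$
Since $z_c/z_a\le k\pi_a(z)$, this proves (F).

**Step 2: if $\inf v=0$, then (O) holds.** By symmetry and (9), it suffices to bound $g_1$ when a smallest coordinate $z_c$ has $c\ne1$. Put $\delta=z_1/2$ and $q=z-\delta\mathbf 1_1$.

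Choose $x_n\to\infty$ with $v(x_n)\to0$, and let $w_n=\delta\xi_{x_n}/x_n$. Then $w_n\to\delta\mathbf 1_1$, $h(w_n)\to0$ and $V(w_n)\le k\delta v(x_n)\to0$. By (3), $d_h(w_n,q)\to h(q)^2/\delta$. Passing to the limit in (7) gives
$$(h(z)-h(q))^2/z_c\le d_h(z,q)\le Kh(q)^2/\delta .$$
Hence $\delta g_1\le h(z)-h(q)\le h(z)\sqrt{2Kz_c/z_1}$, which proves (O).

**Step 3: if $\inf v>0$, then (G$_0$) holds.** We have
$$d_h(\xi_x,\xi_y)=(k-1)\big(\phi(x)-\phi(y)\big)^2+x\Big(\frac{\phi(x)}x-\frac{\phi(y)}y\Big)^2 .$$
Since $\inf v>0$, this implies
$$d_h(\xi_x,\xi_1)\le(k-1)\phi(x)^2+x\phi(1)^2\lesssim x\,v(x). \tag{10}$$
For $1\le y<x$, the point $\xi_y$ is a mixture of $\xi_1$ and $\xi_x$ that puts weight at most $y/x$ on $\xi_x$. So (2) gives $(\phi(y)-\phi(1))^2\lesssim y\,v(x)$. Therefore $v(y)\lesssim v(x)+1\lesssim v(x)$. This is (8) with $\gamma=0$.

**Step 4: if also $\kappa_{\rm loss}<\infty$, then (G$_\gamma$) holds for some $\gamma>0$.** This is a self-improvement argument in the spirit of Gehring (1973). Take $\ell$ with $d_h\le d_\ell\lesssim d_h$, extend it homogeneously of degree zero, and put $D(x,y)=d_\ell(\xi_x,\xi_y)$.

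For $y<z$, the map $x\mapsto D(x,y)-D(x,z)$ is affine. It is nonpositive at $y$ and equals $D(z,y)$ at $z$. Hence
$$D(x,y)-D(x,z)\ge\frac{x-y}{z-y}D(z,y)\ge\frac xzD(z,y)\qquad(x\ge z).$$

By Step 3, there is $\beta>1$ with $\phi(\beta x)\ge2\phi(x)$ for all $x\ge1$. For $x_j=\beta^j$, this gives $D(x_j,x_{j-1})\ge x_jv(x_j)/4$. Telescoping and using (10),
$$\frac{x_n}4\sum_{j=1}^nv(x_j)\le D(x_n,1)\lesssim x_nv(x_n).$$
So the sums $\Sigma_n=\sum_{j=1}^nv(x_j)$ satisfy $\Sigma_n\le Av(x_n)$ for some $A>1$. It follows that $\Sigma_{n-1}\le(1-1/A)\Sigma_n$, and therefore
$$v(x_j)\le\Sigma_j\le A(1-1/A)^{n-j}v(x_n)\qquad(1\le j\le n).$$
This gives (8) with $\beta^{-\gamma}=1-1/A$. ∎

## Appendix B: Guarantees for the Tailored Scoring Rules

We now prove sufficiency in Theorem 3.5. For $p,q\in\Delta$, put $s=m(p)$, $t=m(q)$ and
$$\chi^2=\frac{d_m(p,q)}s=\sum_a\frac{(\pi_a(q)-\pi_a(p))^2}{\pi_a(p)} .$$
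Then $|\sqrt{\pi_a(q)}-\sqrt{\pi_a(p)}|\le\chi$ for every $a$.

Consider the points $x=p/s$ and $y=q/t$. They satisfy $x_a=1/\pi_a(p)$, $h(x)=S(p)$ and $|x|=1/s$, and likewise for $y$. Some $a$ has $\pi_a(p)\ge1/k$. If $\chi\le\chi_0:=1/(2\sqrt k)$, the same $a$ has $\pi_a(q)\ge1/(4k)$. In that case $m\le4k$ on $[x,y]$, so Lemma A.2 applies with $\rho\le k\chi$.

### B.1 The Overlap Loss

Assume (O). On the segment from $x$ to $(1,\dots,1)$ we have $m\le k$, and $\rho\le k$. Lemma A.2 gives $S\asymp1$.

For $\chi\le\chi_0$, the lemma applied to $[x,y]$ gives $|S(p)-S(q)|\lesssim\chi$. For larger $\chi$, the same bound follows from $S\asymp1$. By (4), $d_h\asymp d_m=d_{\ell_{\rm ov}}$. ∎

### B.2 Reduction to One Dimension

**Lemma B.1.** Under (F) and (G$_0$),
$$d_h(p,q)\asymp\phi(1/t)^2\,d_m(p,q)+v\big(1/\min(s,t)\big)\big(1-\sqrt{s/t}\big)^2. \tag{11}$$

*Proof.* We first show that $\eta_0>0$. Take $z\in\Delta$ and $z'=z+u\mathbf 1_b$ with $u>0$, so that $m(z')\ge m(z)$. Using Lemma A.3, the fact that $\phi(x)/x$ is nonincreasing, and (8),
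$$h(z')\asymp m(z')\,\phi\Big(\frac{1+u}{m(z')}\Big)\ge m(z)\,\phi\Big(\frac{1+u}{m(z)}\Big)\gtrsim\sqrt{1+u}\;h(z).$$
For a fixed large $u$, this gives $h(z)+ug_b\ge h(z')\ge2h(z)$. Hence $\eta_0\ge1/u$.

Now put
$$A=\min\{1,|\log(S(p)/S(q))|\},\qquad A'=\min\{1,|\log(s/t)|\},\qquad\bar S=\max\{S(p),S(q)\}.$$
We have $A\lesssim A'+\chi$ and $A'\lesssim A+\chi$. This follows from Lemma A.2 if $\chi\le\chi_0$, and is trivial otherwise. By (4),
$$d_h(p,q)\asymp s\big(S(q)^2\chi^2+\bar S^2A^2\big).$$

We claim that $A$ can be replaced by $A'$ here. By Lemma A.3, there is $\Lambda\ge3$ such that $S(p)>\Lambda S(q)$ forces $A=A'=1$. If instead $S(p)\le\Lambda S(q)$, then $\bar S\asymp S(q)$, and the two inequalities above prove the claim.

Finally, use $S(q)\asymp\phi(1/t)$, $\bar S\asymp\phi(1/\min(s,t))$ and $sA'^2/\min(s,t)\asymp(1-\sqrt{s/t})^2$. ∎

### B.3 The Loss $\ell_h$

Assume (F) and (G$_\gamma$) with $\gamma>0$. Since $\sum_ap_a\pi_a(q)^2=d_m(p,q)+s$, the regret of (5) is
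$$d_{\ell_h}(p,q)=W(t)\,d_m(p,q)+I,\qquad I=\int_t^s\Big(\frac su-1\Big)\phi(1/u)^2\,du .$$
We compare each term with (11). First, $W(t)=\int_1^{1/t}v(x)\,dx\asymp\phi(1/t)^2$. The upper bound uses (8), and the lower bound uses the interval $[1/(2t),1/t]$.

For $I$ there are three cases.

- **If $t/2\le s\le2t$,** then $I\asymp\phi(1/t)^2(s-t)^2/t$.
- **If $s>2t$,** then $I\le sW(t)\asymp s\,\phi(1/t)^2$. Integrating over $[t,3t/2]$ gives a matching lower bound.
- **If $s<t/2$,** then $I=\int_s^t(1-s/u)\,v(1/u)\,du/u$. Integrating over $[3s/2,2s]$ gives $I\gtrsim v(1/s)$. By (8),
$$I\lesssim v(1/s)\int_s^1(s/u)^\gamma\,\frac{du}u\le\frac{v(1/s)}\gamma .$$

In each case, $I$ is comparable to the second term of (11). Thus $d_{\ell_h}\asymp d_h$. In particular, $\ell_h$ is strictly proper, and it has a finite factor by Proposition 3.2. ∎

### B.4 Algorithms at the Critical Exponent

Assume (F) and (G$_0$). We verify (2). Let $d_0$ be the divergence for the tilting function $\sqrt m$. For that function $V=1$ on $\Delta$, so (3) shows that $d_0$ is convex in $p$. By (4),
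$$d_0=d_m/t+\big(1-\sqrt{s/t}\big)^2 .$$
From (8) and (11),
$$v(1/t)\,d_0+v(1/s)\,\mathbb I\{s\le t/2\}\ \lesssim\ d_h\ \lesssim\ v(1/t)\,d_0+v(1/s)\,\mathbb I\{s\le t/4\}.$$

Apply the upper bound at $p=\mathbb EP$, so that $s=m(\mathbb EP)$. By Jensen's inequality and the lower bound, its first term is $\lesssim\mathbb Ed_h(P,q)$.

For the second term, suppose $s\le t/4$. Concavity gives $\mathbb Em(P)\le s$, so $m(P)\le2s\le t/2$ with probability at least $\frac12$. On that event, the lower bound and (8) give $d_h(P,q)\gtrsim v(1/m(P))\gtrsim v(1/s)$. This proves (2) and completes the proof of Theorem 3.5. ∎

## Appendix C: Derivations for the Examples

Theorem 3.3 decides which entries are exact. When $k=2$, the Gini and product functions are multiples of $m$.

**Matching.** Supergradients of the minimum are supported on the smallest coordinates, so (9) gives (O).

**Power means.** Here $h\asymp m$, so (G$_0$) fails. Also $g_a=\omega_a^{r+1}\asymp\omega_a\pi_a^r$. Hence (O) holds exactly when $r\ge\frac12$.

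**Tempered overlap.** Let $0<\alpha<1$. On $\Delta$ we have $g_a=\alpha\,\omega_a\pi_a+(1-\alpha)h$, which gives (F). The weights are unbounded, so (O) fails. Since $V=m^{2\alpha-1}$, condition (G$_\gamma$) holds exactly when $\gamma\le1-2\alpha$.

**Binary entropy.** Here $h\asymp m\log(1/m)$, which Corollary 3.6 excludes.

The remaining entries follow from the lower bound below, which also applies to the unrestricted factor for every small $\varepsilon$.

**Proof of Proposition 4.1.** The proof of Proposition 3.2 is unchanged when the truth and the candidates are restricted to a convex subset of $\Delta$. Apply Lemma A.1 with $(a,b,c)=(1,2,k)$ and
$$z=\Big(\frac{1-\varepsilon}{k-1},\dots,\frac{1-\varepsilon}{k-1},\varepsilon\Big).$$
For small $\varepsilon$, all points used in its proof have coordinates at least $\varepsilon$. With $K=4\kappa_{\rm alg}$, we get
$$\kappa_{\rm alg}\ge\frac{z_1}{8\varepsilon}\Big(\frac{h(z)}{h(p)}-1\Big)^2 .$$
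For the product, $h(z)/h(p)=4/3$. For entropy and Gini, the ratio tends to a constant above 1, by strict concavity on the facet $p_k=0$. For a power mean,
$$h(p)^{-r}-h(z)^{-r}=z_1^{-r}\big(2^r+(2/3)^r-2\big)\asymp1,\qquad h(z)^{-r}\asymp\varepsilon^{-r}.$$
Hence $h(z)/h(p)-1\asymp\varepsilon^r$. This proves all the lower bounds.

For the upper bound, a power mean has $S=(\sum_a\pi_a^r)^{-1/r}\asymp1$, and $\pi_a\ge\varepsilon/k$ on the restricted set. The mean value theorem, applied in the variables $\sqrt{\pi_a}$, gives $|S(p)-S(q)|\lesssim\varepsilon^{r-1/2}\chi$. By (4),
$$d_m\lesssim d_h\lesssim\varepsilon^{2r-1}d_m .$$
So $\ell_{\rm ov}$ has factor $O(\varepsilon^{2r-1})$. ∎
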